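\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\bE}{\bar{\mathcal E}}

\title{A Short Proof of Subsequential Convergence for the\\
SF-SAV-E Scheme under Ratio Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SF-SAV-E scheme of Chen, Liu, Xie, and Yuan is a linear time
discretization of second-order flows. Under a ratio-control hypothesis, its
authors proved subsequential convergence to stationary points for the
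Ginzburg--Landau model and the zero-mean conserved Swift--Hohenberg model in
dimensions $d\le3$. We prove both theorems by one short argument: each step
contracts the Euler--Lagrange residual, up to an error that tends to zero. We
keep their ratio-control hypothesis, initial regularity, step-size bounds, and
upper bound on the damping. Their positive lower bound on the damping and their
domain-size condition are not needed, and the subsequences converge strongly in
$H^2$ and $H^4$, respectively.
\end{abstract}

\noindent\textbf{Key words.} second-order flow, scalar auxiliary variable,
stationary point, residual contraction, Ginzburg--Landau energy, conserved
Swift--Hohenberg model

\smallskip
\noindent\textbf{MSC codes.} 65M12, 65K10, 35L71

\section{Introduction}\label{sec:intro}

Equilibria of phase-field and pattern-formation models are stationary points of
energies of the form
\begin{equation}\label{eq:energy}
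E(u)=\frac12\langle\cL u,u\rangle+\int_\Omega F(u)\,d\mathbf x,
\end{equation}
with $\cL$ a non-negative elliptic operator and $F$ a nonconvex potential. We
write $f=F'$, and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner
product and norm of $L^2(\Omega)$. Such points are usually computed by following
a gradient flow with some mobility $\cG$. Adding inertia gives the second-order
flow
\begin{equation}\label{eq:flow}
\partial_{tt}u+\eta(t)\partial_tu=-\cG\bigl(\cL u+f(u)\bigr).
\end{equation}
Flows of this type were used for Bose--Einstein condensates in \cite{CDLX}.
Subsequential convergence of a convex-splitting discretization was proved in
\cite{CDILX}, for bounded damping that decays no faster than $1/t$.

The scalar auxiliary variable (SAV) method \cite{SXY} avoids the nonlinear
solves of convex splitting, but in its classical form it can settle at a state
that is not stationary for $E$ \cite{BPA,LSZ}. Liu, Shen, and Zhang \cite{LSZ}
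therefore based the auxiliary variable on the whole energy, and combined this
with relaxation \cite{JZZ}. For a related finite-dimensional optimizer with
momentum, Zhang, Zhang, and Lin \cite{ZZL} obtain stationarity under conditions
that include a positive lower bound on the auxiliary ratio.

The work closest to ours is that of Chen, Liu, Xie, and Yuan \cite{CLXY}, who
adapted the method of \cite{LSZ} to \eqref{eq:flow} and named the result
SF-SAV-E. Assuming that an auxiliary ratio $a^n$ eventually stays in
$[\delta,2-\delta]$, they proved subsequential convergence to a stationary point
for the Ginzburg--Landau (GL) and zero-mean conserved Swift--Hohenberg (CSH)
models \cite[Theorems~3.7 and~3.11]{CLXY}. Their proofs, the only ones we know,
treat the two models separately. Small velocities come from a lower bound on the
damping and a harmonic-series argument for GL, and from a non-resonance
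condition on the box for CSH. In each case a recursion then bounds $\cL u^n$, a
weak limit is extracted, and the limit is identified in the weak form of the
scheme.

We give one shorter proof for both models. It follows the residual $\mu^n$ of
the Euler--Lagrange equation instead of $\cL u^n$. The stabilization term of the
scheme is the leading part of $\mu^{n+1}-\mu^n$, so the scheme itself reads
\[
\mu^{n+1}=(1-a^n)\mu^n+e^n,
\]
where $e^n$ is controlled by the velocity. The velocity tends to zero because
the trajectory is bounded and its acceleration tends to zero. Hence $\mu^n\to0$
in $L^2$, which gives compactness and stationarity together. Under the ratio
hypothesis and the other assumptions of \cite{CLXY}, this proves both theorems
with convergence in stronger norms. The positive lower bound on the damping and
the non-resonance condition are never used.

Several ingredients are borrowed. The energy law, the resulting bound on
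$E(u^n)$, and the use of $|1-a^n|\le1-\delta$ in a recursion come from
\cite{CLXY}; we prove everything that we use. The velocity estimate is a
discrete form of the averaging argument behind Landau's inequality \cite{Lan}
and Barb\u{a}lat's lemma; compare \cite[Lemma~2]{FW}. Reading a damping term as
the rate of change of the gradient is familiar from Hessian-driven damping
\cite{AABR}.

Section~\ref{sec:scheme} sets up the models and the scheme and derives the
energy law. Section~\ref{sec:conv} contains the convergence proof, and
Section~\ref{sec:concl} concludes.

\section{The SF-SAV-E scheme for second-order flows}\label{sec:scheme}

\subsection{The GL and CSH models}\label{sec:models}

Let $d\le3$. Each model comes with a state space $H$, an order $m$, a closed
subspace $W\subset H^m(\Omega)$ that $\cL$ maps into $H$, and a space
$X\subset W$ of initial states.

\smallskip\noindent\emph{GL model.}
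Here $\Omega$ is a periodic box, or a bounded $C^{1,1}$ domain with homogeneous
Dirichlet or Neumann conditions. For $\varepsilon>0$, set
\[
\cL=-\Delta,\qquad \cG=I,\qquad F(s)=\frac{(s^2-1)^2}{4\varepsilon^2},\qquad
H=L^2(\Omega),\qquad m=2.
\]
The space $X=W$ consists of the $H^2$ functions that satisfy the boundary
condition.

\smallskip\noindent\emph{CSH model.}
Here $\Omega=[0,L]^d$ is periodic, $L>0$ is arbitrary, and $\dot H^k$ denotes
the periodic $H^k$ functions of zero mean. For $\sigma>0$, set
\[
\cL=(\Delta+1)^2,\qquad \cG=-\Delta,\qquad
F(s)=\frac{s^4}4-\frac{\sigma s^2}2,\qquad H=\dot H^0,\qquad m=4,
\]
with $W=\dot H^4$ and $X=\dot H^6$.

\smallskip
In both cases $\cG^{-1}$ is bounded, symmetric, and positive on $H$, and we put
$\|w\|_{\cG^{-1}}^2=\langle w,\cG^{-1}w\rangle$. Let $P$ be the orthogonal
projection of $L^2(\Omega)$ onto $H$. The \emph{residual} of $u\in W$ is
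\[
\mu(u):=\cL u+Pf(u)\in H,
\]
and $u$ is \emph{stationary} if $\mu(u)=0$. Integration by parts shows that a
stationary point satisfies
\begin{subequations}\label{eq:weak}
\begin{align}
\langle\nabla u,\nabla\phi\rangle
+\varepsilon^{-2}\langle u^3-u,\phi\rangle&=0
&&\text{for all }\phi\in V&&\text{(GL)},\\
\langle(\Delta+1)u,(\Delta+1)\phi\rangle
+\langle u^3-\sigma u,\phi\rangle&=0
&&\text{for all }\phi\in\dot H^2&&\text{(CSH)},
\end{align}
\end{subequations}
where $V$ is $H^1_{\rm per}$, $H^1_0$, or $H^1$ according to the boundary
condition.

We quote only textbook facts. For $d\le3$, the space $H^1$ embeds in $L^6$, and
$H^2$ is an algebra that embeds compactly in $H^1$. In the GL setting,
$\kappa I-\Delta\colon W\to L^2$ is an isomorphism for every $\kappa>0$
(see \cite[Chapter~2]{Gri}, or use Fourier series in the periodic case).

\subsection{The relaxed scheme}

Fix $\vartheta\in[0,1)$ and $C>0$ with $E+C>0$. Write
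\[
r_E^n:=\sqrt{E(u^n)+C},\qquad
a^n:=\frac{\tilde r^{n+1}}{r_E^n},\qquad
\mu^n:=\mu(u^n).
\]
The scheme starts from $u^0\in X$, $v^0\in H$, and $r^0=r_E^0$. Given a step
$\tau=\tau_{n+1}>0$ and a damping coefficient $\eta=\eta^{n+1}\ge0$, it
determines $(u^{n+1},v^{n+1},\tilde r^{n+1})$ from
\begin{subequations}\label{eq:scheme}
\begin{gather}
u^{n+1}-u^n=\tau v^{n+1},\label{eq:su}\\
\frac{v^{n+1}-v^n}{\tau}+\eta v^{n+1}+\cG\cL(u^{n+1}-u^n)
+a^n\cG\bigl(\cL u^n+f(u^n)\bigr)=0,\label{eq:sv}\\
2r_E^n(\tilde r^{n+1}-r^n)
=\langle\cL u^n+f(u^n),\,u^{n+1}-u^n\rangle.\label{eq:sr}
\end{gather}
\end{subequations}
The stabilization operator $\cG\cL$ is the one used in both convergence theorems
of \cite{CLXY}. The relaxation step may then select any real $r^{n+1}$ with
\begin{equation}\label{eq:relax}
(r^{n+1})^2\le(\tilde r^{n+1})^2+(\tilde r^{n+1}-r^n)^2+\vartheta\cD^n,
\end{equation}
where
\begin{equation}\label{eq:D}
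\cD^n:=\tau\eta\|v^{n+1}\|_{\cG^{-1}}^2
+\tau^2\langle\cL v^{n+1},v^{n+1}\rangle
+\tfrac12\|v^{n+1}-v^n\|_{\cG^{-1}}^2 .
\end{equation}
This covers \cite[Algorithm~2.1]{CLXY}. That algorithm keeps
$r^{n+1}=\tilde r^{n+1}$ if $\tilde r^{n+1}\ge r_E^{n+1}$. Otherwise its choice
is the smaller of $r_E^{n+1}$ and the square root of the right-hand side of
\eqref{eq:relax}.

The iterates are well defined and stay in $X$. Indeed,
$\cA=(1+\tau\eta)I+\tau^2\cG\cL$ is an isomorphism from $X$ onto $H$; for CSH it
is a positive elliptic Fourier multiplier of order six. If $u^n\in X$ and
$v^n\in H$, then $\cG(\cL u^n+f(u^n))=\cG\mu^n\in H$, because $H^2$ is an
algebra. Thus \eqref{eq:su} and \eqref{eq:sv} give
$v^{n+1}=\cA^{-1}(v^n-\tau a^n\cG\mu^n)\in X$. Equation \eqref{eq:sr} becomes a
linear equation for $\tilde r^{n+1}$ with coefficient
$2r_E^n+\tau^2\langle\mu^n,\cA^{-1}\cG\mu^n\rangle/r_E^n>0$.

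Applying $\cG^{-1}$ to \eqref{eq:sv} gives the form of the scheme used below:
\begin{equation}\label{eq:reduced}
\cG^{-1}\Bigl(\frac{v^{n+1}-v^n}{\tau}+\eta v^{n+1}\Bigr)
+\cL(u^{n+1}-u^n)+a^n\mu^n=0\qquad\text{in }H.
\end{equation}

\subsection{Modified-energy stability}

For completeness we repeat the short computation behind
\cite[Theorem~2.1]{CLXY}.

\begin{lemma}[Energy law]\label{lem:energy}
Let $\bE^n:=(r^n)^2+\frac12\|v^n\|_{\cG^{-1}}^2$. For all $n\ge0$,
\[
\bE^{n+1}\le\bE^n-(1-\vartheta)\cD^n,\qquad
(\tilde r^{n+1})^2+\tfrac12\|v^{n+1}\|_{\cG^{-1}}^2\le\bE^n\le\bE^0 .
\]
In particular, $\cD^n\to0$.
\end{lemma}

\begin{proof}
Pair \eqref{eq:reduced} with $u^{n+1}-u^n=\tau v^{n+1}\in H$. By \eqref{eq:sr},
the last term becomes $2\tilde r^{n+1}(\tilde r^{n+1}-r^n)$. Applying
$2x(x-y)=x^2+(x-y)^2-y^2$ to this term and to the inertial term gives
\[
(\tilde r^{n+1})^2+(\tilde r^{n+1}-r^n)^2
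+\tfrac12\|v^{n+1}\|_{\cG^{-1}}^2+\cD^n=\bE^n .
\]
The stated inequalities follow from this identity, \eqref{eq:relax}, and
$\cD^n\ge0$. Summing the first one yields $(1-\vartheta)\sum_n\cD^n\le\bE^0$.
\end{proof}

\section{Subsequential convergence to stationary points}\label{sec:conv}

\subsection{Hypotheses and basic estimates}

We assume that, for all $n\ge1$,
\begin{equation}\label{eq:bounds}
0<\tau_{\min}\le\tau_n\le\tau_{\max}<\infty,\qquad
0\le\eta^n\le\eta_{\max}<\infty .
\end{equation}
The adaptive rule of \cite{CLXY} enforces these step-size bounds, and nothing
else about that rule matters here. We also adopt \cite[Hypothesis~3.1]{CLXY}.

\begin{hypothesis}[Ratio control]\label{hyp}
For some $N\in\mathbb N$ and $\delta\in(0,1)$, we have
$\delta\le a^n\le2-\delta$ whenever $n\ge N$.
\end{hypothesis}

The next proposition contains all that the convergence proof needs from the two
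models.

\begin{proposition}[Basic estimates]\label{prop}
In either model there is a constant $c$ such that
\begin{equation}\label{eq:H1}
\|w\|_{H^1}^2\le c\bigl(\langle\cL w,w\rangle+\|w\|_{\cG^{-1}}^2\bigr),
\qquad w\in W,
\end{equation}
and the sublevel sets of $E$ in $W$ are bounded in $H^1$. For each $R>0$ there
is a constant $c_R$ such that all $w,z\in W$ of $H^1$ norm at most $R$ satisfy
\begin{align}
\|f(w)-f(z)\|&\le c_R\|w-z\|_{H^1},\label{eq:lip}\\
\|w-z\|_{H^m}&\le c_R\bigl(\|\mu(w)-\mu(z)\|+\|w-z\|_{H^1}\bigr).\label{eq:ell}
\end{align}
\end{proposition}

\begin{proof}
For GL, \eqref{eq:H1} is an identity with $c=1$. For CSH, expand $w$ in Fourier
modes, on which $-\Delta$ has eigenvalues $\lambda>0$. The quotient
$(1+\lambda)/\bigl((1-\lambda)^2+\lambda^{-1}\bigr)$ is continuous on
$(0,\infty)$ and tends to zero at both ends. It is therefore bounded, which
gives \eqref{eq:H1}. Since $F(s)-s^2$ is bounded below and $\cG^{-1}$ is
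bounded, an upper bound on $E(w)$ bounds the right-hand side of \eqref{eq:H1}.

As $f$ is a cubic polynomial, H\"older's inequality bounds $\|f(w)-f(z)\|$ by a
constant times $\|1+w^2+z^2\|_{L^3}\|w-z\|_{L^6}$. The embedding
$H^1\subset L^6$ then gives \eqref{eq:lip}.

Finally, $I+\cL\colon W\to H$ is an isomorphism; for CSH its symbol
$1+(1-\lambda)^2$ is comparable to $(1+\lambda)^2$. Hence \eqref{eq:ell} follows
from \eqref{eq:lip} and
\[
(I+\cL)(w-z)=\mu(w)-\mu(z)+(w-z)-P\bigl(f(w)-f(z)\bigr).\qedhere
\]
\end{proof}

\subsection{Convergence for the GL and CSH models}

\begin{lemma}[Decay of the velocity]\label{lem:velocity}
Under \eqref{eq:bounds} and Hypothesis~\ref{hyp}, the sequence $\{u^n\}$ is
bounded in $H^1$, and $v^n\to0$ in $H^1$.
\end{lemma}

\begin{proof}
For $n\ge N$, Lemma~\ref{lem:energy} gives
$E(u^n)+C=(\tilde r^{n+1}/a^n)^2\le\bE^0/\delta^2$. By Proposition~\ref{prop},
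$\{u^n\}$ is bounded in $H^1$, so $M:=\sup_n\|u^n\|_{\cG^{-1}}$ is finite. Since
$\cD^n\to0$ and $\tau_n\ge\tau_{\min}$, we also have
\begin{equation}\label{eq:two}
\|v^{n+1}-v^n\|_{\cG^{-1}}\to0,\qquad\langle\cL v^n,v^n\rangle\to0 .
\end{equation}
Fix $k\ge1$. By \eqref{eq:su}, the mean velocity
$(u^{n+k}-u^n)/(\tau_{n+1}+\dots+\tau_{n+k})$ is a convex combination of
$v^{n+1},\dots,v^{n+k}$. Comparing $v^n$ with it, we get
\[
\|v^n\|_{\cG^{-1}}\le\frac{2M}{k\tau_{\min}}
+\max_{1\le j\le k}\|v^{n+j}-v^n\|_{\cG^{-1}} .
\]
The maximum tends to zero as $n\to\infty$, by the first limit in
\eqref{eq:two}. Since $k$ is arbitrary, $\|v^n\|_{\cG^{-1}}\to0$. The second
limit in \eqref{eq:two} and \eqref{eq:H1} now give $v^n\to0$ in $H^1$.
\end{proof}

\begin{theorem}[Subsequential convergence for both models]\label{thm:main}
Consider the GL model $(m=2)$ or the CSH model $(m=4)$ of
Section~\ref{sec:models}. Let $\{u^n,v^n,r^n\}$ satisfy
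\eqref{eq:scheme}--\eqref{eq:relax} with $u^0\in X$ and $v^0\in H$. Assume
\eqref{eq:bounds} and Hypothesis~\ref{hyp}.
\begin{itemize}
\item[\rm(i)] Along the whole sequence, $\mu(u^n)\to0$ in $L^2$ and $v^n\to0$
in $H^m$.
\item[\rm(ii)] Every subsequence of $\{u^n\}$ has a further subsequence
$\{u^{n_j}\}$ such that
\[
u^{n_j}\to u^*\quad\text{and}\quad u^{n_j+1}\to u^*
\qquad\text{strongly in }H^m,
\]
where $u^*\in W$ is stationary. In particular, $u^*$ satisfies the
corresponding equation in \eqref{eq:weak}.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:velocity}, the estimates \eqref{eq:lip} and \eqref{eq:ell}
apply to all iterates with one value of $R$, and
$u^{n+1}-u^n=\tau_{n+1}v^{n+1}\to0$ in $H^1$.

(i) Substituting
$\cL(u^{n+1}-u^n)=\mu^{n+1}-\mu^n-P\bigl(f(u^{n+1})-f(u^n)\bigr)$ into
\eqref{eq:reduced} gives
\begin{equation}\label{eq:key}
\mu^{n+1}=(1-a^n)\mu^n+e^n,
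\end{equation}
where
\[
e^n:=P\bigl(f(u^{n+1})-f(u^n)\bigr)
-\cG^{-1}\Bigl(\frac{v^{n+1}-v^n}{\tau_{n+1}}+\eta^{n+1}v^{n+1}\Bigr).
\]
Here $\|e^n\|\to0$ by \eqref{eq:lip}, \eqref{eq:bounds}, and
Lemma~\ref{lem:velocity}. Since $|1-a^n|\le1-\delta$ for $n\ge N$, iterating
\eqref{eq:key} yields
\[
\|\mu^n\|\le(1-\delta)^{n-k}\|\mu^k\|+\delta^{-1}\sup_{j\ge k}\|e^j\|,
\qquad n\ge k\ge N .
\]
Letting $n\to\infty$ and then $k\to\infty$ shows that $\mu^n\to0$ in $L^2$. Now
\eqref{eq:ell} with $(w,z)=(u^{n+1},u^n)$ gives $u^{n+1}-u^n\to0$ in $H^m$, and
hence $v^n\to0$ in $H^m$.

(ii) Estimate \eqref{eq:ell} with $(w,z)=(u^n,0)$ bounds $\{u^n\}$ in $H^m$. So
every subsequence has a further subsequence $\{u^{n_j}\}$ that converges in
$H^1$. By (i) and \eqref{eq:ell} with $(w,z)=(u^{n_i},u^{n_j})$, it is Cauchy in
$H^m$. Let $u^*\in W$ be its limit; by (i), $u^{n_j+1}$ has the same limit. The
map $\mu\colon W\to H$ is continuous by \eqref{eq:lip}, so
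$\mu(u^*)=\lim_j\mu^{n_j}=0$.
\end{proof}

\begin{remark}[Recovery of the original theorems]
For GL, \cite[Theorem~3.7]{CLXY} has the setting of Theorem~\ref{thm:main} and
the additional assumption $\eta^{n+1}\ge\omega_0/(n+1)$ with $\omega_0>0$. It
asserts that a subsequence converges to a solution of \eqref{eq:weak}, weakly in
$H^2$ and strongly in $H^1$. For CSH, \cite[Theorem~3.11]{CLXY} additionally
assumes that $L\ne2\pi|\mathbf k|$ for all
$\mathbf k\in\mathbb Z^d\setminus\{\mathbf 0\}$. It asserts that
$u^{n_j}\to u^*$ in $H^3$, and that $u^{n_j+1}\to u^*$ and
$v^{n_j},v^{n_j+1}\to0$ in $H^2$, where $u^*\in\dot H^4$ solves \eqref{eq:weak}.
All these conclusions are contained in Theorem~\ref{thm:main}.

Both additional assumptions address the same difficulty: the term
$\langle\cL v,v\rangle$ in \eqref{eq:D} does not see the kernel of $\cL$. The
averaging in Lemma~\ref{lem:velocity} controls every component of the velocity,
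which is why the two models need no separate treatment.
\end{remark}

\section{Conclusion}\label{sec:concl}

With bounded damping and time steps bounded above and away from zero, ratio
control makes the SF-SAV-E scheme a perturbed contraction of the residual for
the GL and zero-mean CSH models. The recursion \eqref{eq:key} then gives both
convergence theorems of \cite{CLXY}, without a harmonic-series selection of
indices, non-resonant coercivity estimates, or a passage to the limit in the
weak form of the scheme. As in \cite{CLXY}, Hypothesis~\ref{hyp} remains an
assumption, and convergence of the whole sequence $\{u^n\}$ to a single
stationary point is not claimed.

\end{document}
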